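\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Corr}{Corr}

\title{Symmetry and a Chi-Square Ratio Determine\\ Representational Alignment in Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two linear networks trained on independent samples from one noisy teacher develop correlated hidden representations. Umar and Laio gave a closed form for this correlation in terms of the signal-to-noise ratio and the sample size. Their derivation assumes a shared eigenbasis and a rank-one first layer, and it relies on the Marchenko--Pastur law. We give a short, self-contained proof that needs none of the three. The numerator of the correlation follows from symmetry, and the denominator from a ratio of two chi-square variables. One computation covers both sides of the interpolation threshold, and for the least-squares predictors it is exact in finite dimension. We also prove the theorem's assertion that training reaches a global minimum.
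\end{abstract}

\section{Introduction}

Networks trained separately often end up with similar internal representations~\cite{kornblith,huh}. Umar and Laio~\cite{UL} studied how this similarity depends on the amount of data and on the noise in the labels. Their main theorem concerns two-layer linear networks. It gives the limiting correlation $\rho^*$ between two hidden layers, which grows with the signal-to-noise ratio (SNR) and vanishes at the interpolation threshold.

The derivation in~\cite{UL}, the only one we know, is spectral. It diagonalizes both sample covariances in one basis, reduces the training equations with the rank-one ansatz of~\cite{advani}, solves for a fixed point, and replaces sums of inverse eigenvalues by Marchenko--Pastur integrals. Two points are taken for granted along the way: \textit{(i)} that training reaches this fixed point, and \textit{(ii)} that the size of the second layer, which is random, may be cancelled inside the expectations.

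Our proof computes no spectral distribution. Its contributions are the following.
\begin{itemize}
\item We obtain the formula from the mean of a random projection and the distance from a Gaussian vector to a subspace. This replaces the whole spectral calculation, and it shows where the extra factor $n/d$ below the threshold comes from.
\item We settle \textit{(i)} and \textit{(ii)} by elementary arguments, without the ansatz or a stable manifold theorem.
\item The proof applies to independent Gaussian datasets and generic small initializations, as well as to the shared-basis, rank-one model of~\cite{UL}.
\end{itemize}
The individual tools are known. The chi-square ratio is Hotelling's~\cite{hotelling,wijsman}, its mean underlies the risk formulas of~\cite{breiman,belkin}, and our treatment of training uses ideas from~\cite{min,marion,jacot,kumar}. We prove everything we need from these sources. Appendix~\ref{app:related} gives the credits in detail.

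\section{Representational Alignment from the Correlation of Hidden Weights}

\paragraph{The hidden direction.}
Vectors are columns, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. For a network $x\mapsto W_2W_1x$ of any width $k$, write $W=W_1\in\R^{k\times d}$ and $h=W_2^\top\in\R^k$, and set
\[
u=|h|,\qquad r=h/u,\qquad z=W^\top r,\qquad w=W^\top h=uz .
\]
If $h=0$, let $r$ be a fixed unit vector. The network computes $x\mapsto\langle w,x\rangle$.

In~\cite{UL} the weights are assumed to have the form $W_1=rzV^\top$, $W_2=ur^\top$, where the orthogonal matrix $V$ is common to both networks and the sign of $r$ is fixed by taking $u$ to be a magnitude. For such weights our $z$ is theirs written in input coordinates, which changes no norm or inner product.

\paragraph{Correlation.}
As in~\cite{UL}, the alignment of networks $a$ and $b$ at time $t$ is
\[
\rho(t)=\Corr\big(z^a(t),z^b(t)\big),\qquad
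\Corr(Y,Z)=\frac{\E\langle Y,Z\rangle}{\sqrt{\E|Y|^2\,\E|Z|^2}} .
\]
Thus $\Corr$ is the cosine of an angle in the Hilbert space $L^2$ of random vectors. It is continuous at nonzero arguments, and it is unchanged when an argument is multiplied by a positive nonrandom constant.

\section{Linear Teacher-Student Setting}
\label{sec:setting}

A training set consists of a design $X\in\R^{n\times d}$ and labels $y=Xw^*+\epsilon$. The entries of $X$, $w^*$ and $\epsilon$ are independent centered Gaussians with variances $1/d$, $\sigma_w^2>0$ and $\sigma_\epsilon^2>0$ respectively, and $\SNR=\sigma_w^2/\sigma_\epsilon^2$. We will let $n,d\to\infty$ with $n/d\to\alpha\neq1$, so we assume $d\ge2$ and $|n-d|\ge2$ throughout.

Let $X^+$ be the pseudoinverse and $P=X^+X$ the projection onto the row space of $X$. Almost surely $P$ has rank $m=\min(n,d)$. The minimum-norm least-squares solution is
\begin{equation}\label{eq:ls}
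\hat w=X^+y=Pw^*+X^+\epsilon .
\end{equation}

\paragraph{Two training sets.}
The two sets have this law and share the teacher $w^*$. The teacher, the noises $\epsilon^a,\epsilon^b$, and the pair $(X^a,X^b)$ are mutually independent. About the joint law of the designs we assume only that
\begin{equation}\label{eq:sym}
\E[P^b\mid X^a]=\frac md\,I .
\end{equation}
For $n>d$ this is automatic, since $P^b=I$. For $n<d$ it holds in both cases of interest.
\begin{itemize}
\item \emph{Independent designs.} The matrix $\E P^b$ commutes with every orthogonal matrix and has trace $m$.
\item \emph{Shared eigenbasis.} Here $X^{c\top}X^c=V\Lambda^cV^\top$ for $c=a,b$. Given $V$, the designs are independent and the diagonal of each $\Lambda^c$ is in uniformly random order. So, given $V$ and $X^a$, each column of $V$ lies in the row space of $X^b$ with probability $m/d$, and otherwise in its kernel.
\end{itemize}
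Sec.~\ref{sec:assumptions} explains why the order of the eigenvalues matters.

\paragraph{Gradient flow and initialization.}
As in the analysis of~\cite{UL}, gradient descent means the gradient flow of the loss $|y-Xw|^2/n$. With time measured in units of $n/2$, it reads
\begin{equation}\label{eq:flow}
\dot W=hg^\top,\qquad \dot h=Wg,\qquad g=X^\top(y-Xw).
\end{equation}
Each network starts at $\delta(W_0,h_0)$, and small initialization means $\delta\downarrow0$. The random pair $(W_0,h_0)$ is independent of the data. We ask only that $K=(\|W_0\|_F^2+|h_0|^2)^{1/2}$ be almost surely positive, with $\E K^2<\infty$. This allows i.i.d.\ Gaussian weights. It also allows weights of the rank-one form above, a form which Eq.~\ref{eq:flow} preserves.

\section{Results}

We state the theorem, prove it with the help of one lemma on training, and then return to the assumptions of~\cite{UL}.

\subsection{Representational alignment in linear networks}

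\begin{theorem}[Asymptotic alignment; Theorem 1 of~\cite{UL}]\label{thm}
In the setting of Sec.~\ref{sec:setting}, almost surely both networks converge to global minima of their losses for all sufficiently small $\delta$. Their correlation settles at a value $\rho_{n,d}$, in the sense that
\[
\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\,|\rho(t)-\rho_{n,d}|=0 .
\]
As $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)\setminus\{1\}$,
\begin{equation}\label{eq:main}
\rho_{n,d}\longrightarrow\rho^*=
\begin{cases}
\dfrac{\SNR}{\SNR+\frac1{\alpha-1}}, & \alpha>1,\\[12pt]
\dfrac{\alpha\,\SNR}{\SNR+\frac1{1-\alpha}}, & \alpha<1 .
\end{cases}
\end{equation}
\end{theorem}

Training enters only through the next lemma, proved in Appendix~\ref{app:flow}. It says that the network learns $\hat w$ and splits its length evenly between the two layers. Define the continuous map $\varphi(v)=v/\sqrt{|v|}$, with $\varphi(0)=0$.

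\begin{lemma}[End point of training]\label{lem}
Almost surely, the flow in Eq.~\ref{eq:flow} converges to a global minimum for all sufficiently small $\delta$. Moreover,
$\lim_{\delta\downarrow0}\limsup_{t\to\infty}\E|z(t)-\varphi(\hat w)|^2=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
The lemma gives the first two claims, with $\rho_{n,d}=\Corr(\varphi(\hat w^a),\varphi(\hat w^b))$. We compute $\Corr(\hat w^a,\hat w^b)$ exactly, and then check that $\varphi$ does not affect the limit.

\emph{Step 1: the numerator.} The noises are centered and independent, so Eqs.~\ref{eq:ls} and~\ref{eq:sym} give
\[
\E\langle\hat w^a,\hat w^b\rangle=\sigma_w^2\,\E\tr(P^aP^b)=\sigma_w^2\,m^2/d .
\]

\emph{Step 2: the denominator.} By Eq.~\ref{eq:ls},
\begin{equation}\label{eq:norm}
|\hat w|^2=|Pw^*|^2+2\langle w^*,X^+\epsilon\rangle+|X^+\epsilon|^2 .
\end{equation}
The first term has law $\sigma_w^2\chi^2_m$ and the second has mean zero. For the third, let $G$ be whichever of $\sqrt d\,X$ and $\sqrt d\,X^\top$ has $m$ columns. Its entries are independent standard Gaussians. Given $X$, the variable $|X^+\epsilon|^2/(d\sigma_\epsilon^2)$ has the law of $\gamma^\top(G^\top G)^{-1}\gamma$ for an independent $\gamma\sim\mathcal N(0,I_m)$, because the two Gaussian quadratic forms have the same nonzero eigenvalues.

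The law of $G$ is rotation invariant, so given $\gamma$ we may turn $\gamma$ onto the first axis. This leaves $|\gamma|^2\,[(G^\top G)^{-1}]_{11}$. By the Schur complement formula, the reciprocal of that entry is the squared distance from the first column of $G$ to the span of the other $m-1$. The span is independent of the first column and has codimension $|n-d|+1$. Hence
\begin{equation}\label{eq:chi}
|X^+\epsilon|^2\ \overset{\text{law}}{=}\ d\sigma_\epsilon^2\,\frac{\chi^2_m}{\chi^2_{|n-d|+1}},
\end{equation}
with independent chi-square variables. Since $\E[1/\chi^2_\nu]=1/(\nu-2)$ for $\nu>2$,
\[
\ell^2:=\E|\hat w|^2=m\Big(\sigma_w^2+\frac{d\,\sigma_\epsilon^2}{|n-d|-1}\Big).
\]
Dividing the result of Step 1 by $\ell^2$ gives
\begin{equation}\label{eq:exact}
\boxed{\ \Corr(\hat w^a,\hat w^b)=\frac{\min(n,d)}{d}\cdot\frac{\SNR}{\SNR+\frac{d}{|n-d|-1}}\ }
\end{equation}
and this tends to $\rho^*$ in both regimes.

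\emph{Step 3: removing $\varphi$.} By the law of large numbers and Eq.~\ref{eq:chi}, each outer term of Eq.~\ref{eq:norm}, divided by its mean, tends to $1$ in probability. The middle term has variance $4\sigma_w^2\,\E|X^+\epsilon|^2=O(d)$, while $\ell^2$ has order $d$. So $R=|\hat w|/\ell\to1$ in probability. Using $\E R^2=1$ and bounded convergence,
\[
\E\Big|\frac{\varphi(\hat w)}{\sqrt\ell}-\frac{\hat w}{\ell}\Big|^2
=\E(\sqrt R-R)^2\le\E(1-R)^2=2\,\E(1-R)\le2\,\E\max(1-R,0)\longrightarrow0 .
\]
As $\hat w^a/\ell$ and $\hat w^b/\ell$ are unit vectors of $L^2$, it follows that $\rho_{n,d}-\Corr(\hat w^a,\hat w^b)\to0$.
\end{proof}

\subsection{The role of the shared eigenbasis}
\label{sec:assumptions}

Independent Gaussian designs share an eigenbasis with probability zero, so that hypothesis of~\cite{UL} has to be read as a coupling of the designs. Our proof handles every coupling, because Eq.~\ref{eq:sym} was used only to evaluate the trace in Step 1. Without it, the factor $\min(n,d)/d$ in Eq.~\ref{eq:exact} becomes $\E\tr(P^aP^b)/m$, and nothing else changes.

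Thus Eq.~\ref{eq:main} holds for every coupling when $\alpha>1$. When $\alpha<1$ it holds exactly when $\E\tr(P^aP^b)/m\to\alpha$: the factor $\alpha$ is the overlap of the two row spaces. If both spectra were sorted in the shared basis, we would have $P^a=P^b$ and the limit would be $\rho^*/\alpha$. The intermediate eigenvalue sum displayed in~\cite{UL}, whose numerator has $m$ terms, corresponds to this sorted case. Their final formula is the correct one for independent data.

\section{Conclusion and Discussion}

The alignment is a product of two factors. The first, $\min(\alpha,1)$, measures how much the subspaces seen by the two networks overlap. The second is the share of the signal in the squared length of the least-squares solution. It collapses near $n=d$, where the denominator in Eq.~\ref{eq:chi} runs out of degrees of freedom.

\paragraph{Limitations and Future Directions.}
Like the derivation in~\cite{UL}, ours concerns gradient flow and isotropic Gaussian data. We have made the order of its limits explicit: first $t\to\infty$, then $\delta\downarrow0$, then $d\to\infty$. How small $\delta$ must be depends on the data and on $(W_0,h_0)$, and we do not quantify it. The conversion of $\rho^*$ into a conditional copula entropy and the experiments on nonlinear networks in~\cite{UL} lie outside the theorem, and we do not address them.

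\appendix

\section{Related Work}
\label{app:related}

\subsection{Least squares with Gaussian design.}
Eq.~\ref{eq:chi} is, up to scale, the law of Hotelling's $T^2$ statistic~\cite{hotelling}, and its proof by rotation is classical~\cite{wijsman}. Its mean is the inverse Wishart moment behind the exact risk formulas of Breiman and Freedman~\cite{breiman} and of Belkin, Hsu and Xu~\cite{belkin}. The latter also use the mean of a random projection, and theirs is the closest precedent for Steps 1 and 2. The random matrix approach to the same risk is developed in~\cite{hastie}. Overlaps between two fitted estimators also appear in bias--variance calculations~\cite{rocks} and in the theory of ensembles~\cite{lejeune,dupatil}.

\subsection{Training linear networks from small weights.}
Conservation of the imbalance between layers is due to~\cite{arora,du}. Min et al.~\cite{min} separate the weights that are frozen on the kernel of $X$, and they prove exponential convergence from a positive margin. Marion and Chizat~\cite{marion} prove convergence and approximate rank one at any depth, from a noncritical start whose loss is at most that of the zero predictor. Our paragraph on convergence is the two-layer, scalar-output case of these arguments. A random start need not satisfy their conditions, so we first compare the rescaled flow with its linearization at the origin, as in~\cite{jacot,kumar}. Here a comparison at a single fixed time is enough. The bias of small initializations toward the minimum-norm solution is also known~\cite{yun,azulay}.

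\section{Gradient Flow: Proof of Lemma~\ref{lem}}
\label{app:flow}

Let $e=|X(w-\hat w)|^2$, which is $n$ times the excess loss, and let $\lambda>0$ be the least nonzero eigenvalue of $X^\top X$. Since $g=X^\top X(\hat w-w)$, we have $\lambda e\le|g|^2\le\|X\|^2e$. Eq.~\ref{eq:flow} gives $\dot w=u^2g+W^\top Wg$, so
\begin{equation}\label{eq:descent}
\dot e=-2\langle g,\dot w\rangle\le-2\lambda u^2e .
\end{equation}
In particular $e$ is nonincreasing and $g$ is bounded, so the flow exists for all $t\ge0$.

\paragraph{The layers stay balanced.}
Because $Pg=g$, both $W(I-P)$ and $WPW^\top-hh^\top$ have derivative zero under Eq.~\ref{eq:flow}. Testing these constant matrices against the unit vector $r(t)$ gives $|(I-P)z|\le\delta K$ and $\big||Pz|^2-u^2\big|\le\delta^2K^2$. The latter implies $\big||Pz|-u\big|\le\delta K$. Now $\varphi(Pw)=\varphi(uPz)$ is a nonnegative multiple of $Pz$, and its length $\sqrt{u|Pz|}$ lies between $u$ and $|Pz|$. Hence, at all times,
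\begin{equation}\label{eq:balance}
|z-\varphi(Pw)|\le2\delta K .
\end{equation}

\paragraph{The network beats the zero predictor.}
Put $s=X^\top y$, which is almost surely nonzero. By rotation invariance $s/|s|$ is uniform on the sphere, and it is independent of $(W_0,h_0)\neq0$. The set $\{x:h_0+W_0x=0\}$ is empty or a proper affine subspace, so almost surely $h_0+W_0s/|s|\ne0$.

The rescaled weights $(\tilde W,\tilde h)=(W,h)/\delta$ start at $(W_0,h_0)$ and solve Eq.~\ref{eq:flow} with $g=s-\delta^2X^\top X\tilde w$, where $\tilde w=\tilde W^\top\tilde h$. At $\delta=0$ this system is linear, and $p_\pm=\tilde h\pm\tilde Ws/|s|$ satisfy $\dot p_\pm=\pm|s|\,p_\pm$. Since $p_+(0)\neq0$, the quantity
\[
\langle s,\tilde w\rangle=\tfrac14|s|\big(|p_+|^2-|p_-|^2\big)
\]
is positive at some time $T$. The solution at time $T$ depends continuously on the parameter $\delta$. So for all sufficiently small $\delta>0$,
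\[
e(T)=|X\hat w|^2-2\delta^2\langle s,\tilde w(T)\rangle+\delta^4|X\tilde w(T)|^2<|X\hat w|^2 .
\]

\paragraph{Convergence.}
Fix such a $\delta$. For $t\ge T$,
\[
0<|X\hat w|-\sqrt{e(T)}\le|Xw|=u\,|XPz|\le\|X\|\,u\,(u+\delta K),
\]
so $u$ stays bounded away from zero. By Eq.~\ref{eq:descent}, $e$ and $g$ decay exponentially. The parameter vector $\theta=(W,h)$ satisfies $|\dot\theta|\le|g|\,|\theta|$. By Gr\"onwall's inequality it is bounded, so $|\dot\theta|$ is integrable and $\theta$ converges. The limit has $e=0$ and is therefore a global minimum. Also $Pw-\hat w=X^+X(w-\hat w)\to0$.

\paragraph{Expectations.}
We have shown that, almost surely, $\varphi(Pw(t))\to\varphi(\hat w)$ for all small $\delta$. For all $t\ge0$ and $\delta\le1$, the bound $e(t)\le e(0)$ gives
\[
|\varphi(Pw)|^2=|Pw|\le\|X^+\|\,|Xw|\le\|X^+\|\big(2|y|+\|X\|K^2\big),
\]
and the right side also bounds $|\varphi(\hat w)|^2$. It is integrable by Cauchy--Schwarz, because $K$ is independent of the data and $\sigma_\epsilon^2\,\E\|X^+\|^2\le\E|X^+\epsilon|^2<\infty$ by Eq.~\ref{eq:chi}, whose derivation did not use the lemma. The reverse Fatou lemma in $t$, followed by dominated convergence in $\delta$, yields
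\[
\lim_{\delta\downarrow0}\ \limsup_{t\to\infty}\,\E|\varphi(Pw(t))-\varphi(\hat w)|^2=0 .
\]
Together with Eq.~\ref{eq:balance} and $\E K^2<\infty$, this proves the lemma. \qed

\end{document}
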